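# ON THE WORST-CASE ACCURACY OF PRS FOR OMNIGENIC TRAITS UNDER LINKAGE DISEQUILIBRIUM

Claude

*Autonomous unpublished manuscript*

A polygenic risk score (PRS) keeps a subset of SNPs and weights each by its marginal effect estimate. With $p$ independent SNPs, $n$ individuals and heritability $h^2$, the score that uses all SNPs has squared accuracy $h^2a$, where $a=nh^2/(nh^2+p)$. Real SNPs are in linkage disequilibrium (LD), and practice relies on pruning or clumping to approach the independent case. We determine how much accuracy SNP selection can guarantee. We assume that all SNPs have i.i.d. normal effects, that $p/n$ converges, and that the genome consists of independent blocks of bounded size in which each SNP is correlated with at most $w$ SNPs. In the worst case over LD, the squared accuracy divided by $h^2$ is of order i) $\min(a,1/w)$ when all SNPs are used, and at most a logarithmic factor more after optimally tuned clumping and thresholding; ii) $\min(a,w^{-1/2})$ for the best pruning; and iii) $\min\{a,(a/w)^{1/4}\}$ for the best selection rule of any kind. No method that preserves the signs of the marginal estimates improves the last order, even with individual-level data. Thus selection can guarantee a constant fraction of the independent-SNP accuracy exactly when $a=O(w^{-1/3})$.

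*Keywords and phrases:* Polygenic risk score, linkage disequilibrium, clumping, marginal screening, sign constraints.

## 1. Introduction.

Genome-wide association studies (GWAS) report one marginal regression coefficient for each single-nucleotide polymorphism (SNP). The classical PRS uses these coefficients unchanged and decides only which SNPs to keep (Purcell et al., 2009). Its accuracy is well understood when SNPs are independent. Building on Daetwyler, Villanueva and Woolliams (2008) and Dudbridge (2013), Zhao and Zou (2019) proved that the score using all SNPs, called GWAS-PRS, has squared accuracy $n/(n+p)$ for a fully heritable trait. They advised against screening when the trait is omnigenic, that is, when nearly every SNP is causal.

Their theory leaves out LD. In simulations with UK Biobank genotypes they first applied clumping, and found that a formula of the same form still described the results. This raises the question of how far their theorem can be extended. Can clumping, or some better choice of SNPs, always recover the independent-SNP accuracy up to a constant?

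Earlier work evaluates particular scores under a given LD matrix. Vilhjálmsson et al. (2015) observed that pruning and thresholding can fall short of the heritability even in large samples. Dudbridge and Newcombe (2015) computed the accuracy of pruned scores, and Privé et al. (2019) showed empirically that careful tuning improves clumping considerably. Zhao and Zhu (2019) expressed the accuracy of GWAS-PRS through spectral moments of the LD matrix, and Fu et al. (2024) obtained distributional limits. Genovese et al. (2012) studied how correlation affects support recovery by marginal regression. We know of no earlier result that determines the accuracy guaranteed by the best selection rule over a class of LD matrices.

We find this guarantee, up to absolute constants, for omnigenic traits with normal effects. It grows linearly in $a$ until $a$ is of order $w^{-1/3}$, and then only as $a^{1/4}$. The upper bound covers every method whose weights have the signs of the marginal estimates. This includes arbitrary SNP-wise shrinkage, and it is the constraint imposed by univariate-guided regression (Chatterjee, Hastie and Tibshirani, 2025). The matching guarantee uses a screening rule that often discards highly significant SNPs. We also construct LD on which clumping and thresholding does little better than the worst case of GWAS-PRS, for all values of its two cutoffs.

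## 2. Single SNP analysis under LD.

Let $X$ be the $n\times p$ matrix of standardized training genotypes.

**CONDITION 1.** *The rows of $X$ are i.i.d. and split into independent blocks of finitely many types. Blocks of type $t$ have $k_t$ SNPs and a common distribution with mean zero, finite eighth moments, and covariance $\Sigma_t$ with unit diagonal. The fraction of SNPs in blocks of type $t$ tends to $\pi_t>0$.*

We call the list of block distributions and fractions a *design*, and write $\Sigma$ for the full LD matrix. A design has *width at most $w$* if each row of each $\Sigma_t$ has at most $w$ nonzero entries. Blocks may be much longer than $w$. The *LD score* of SNP $i$ is $\ell_i=\sum_j\Sigma_{ij}^2\ge1$ (Bulik-Sullivan et al., 2015).

The trait follows the omnigenic model

$$y=X\beta+\epsilon,\qquad \beta\sim N(0,I_p),\qquad \epsilon\sim N(0,\sigma^2I_n),\qquad \sigma^2=p(1-h^2)/h^2, \tag{1}$$

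where $X,\beta,\epsilon$ are independent and $0<h^2\le1$. The design and $h^2$ are fixed while $n,p\to\infty$ and $p/n\to\gamma_0\in(0,\infty)$. Put

$$\gamma=\frac{\gamma_0}{h^2},\qquad a=\frac1{1+\gamma}=\lim\frac{nh^2}{nh^2+p}.$$

Single SNP analysis gives $\hat\beta=X^Ty/n$. On one block, $\hat\beta$ behaves in the limit like

$$s=\theta+\sqrt\gamma\,\Sigma_t^{1/2}\xi,\qquad \theta=\Sigma_t\beta, \tag{2}$$

where $\beta$ and $\xi$ are now independent $N(0,I_{k_t})$ vectors (Proposition A1). The second term comes from environmental noise and from spurious correlation with other blocks.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants unless stated otherwise. In particular, they are uniform in $w$, $\gamma_0$, $h^2$ and the design.

## 3. PRS under LD.

Let $(Z,y_z)$ be an independent testing sample with the same $\beta$ and size $n_z\to\infty$. The accuracy of a weight vector $d$ is

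$$A_P=\frac{y_z^TZd}{\|y_z\|\,\|Zd\|},$$

with $0/0=0$. A PRS has weights $d_i=\hat\beta_i\,\mathbf 1(i\in\mathcal A)$ for a set $\mathcal A$ of SNPs. We compare five classes of rules, all of which may use $\Sigma$ and $\gamma$.

- **GWAS.** All SNPs are kept.
- **CT (clumping and thresholding).** Fix $c\ge0$ and $r\in[0,1]$. Visit the SNPs with $|\hat\beta_i|>c$ in decreasing order of $|\hat\beta_i|$, and keep $i$ unless $|\Sigma_{ij}|>r$ for some $j$ already kept. The clumping window covers the whole block.
- **Prune.** Draw a subset of each block without using the training data, independently across blocks, from any law that depends on the block type. Then apply a fixed threshold $c\ge0$.
- **Select.** The set $\mathcal A$ is any possibly randomized function of $(X,y)$.
- **Sign.** The vector $d$ is any possibly randomized function of $(X,y)$ with $d_i\hat\beta_i\ge0$ for all $i$.

Select contains the first three classes, and Sign contains Select. For a class $\mathcal C$, define

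$$R_{\mathcal C}=\sup_{\text{rules in }\mathcal C}\ \limsup_{n\to\infty}\frac{E(A_P^2)}{h^2},\qquad W_{\mathcal C}=\inf_{\text{designs of width at most }w}R_{\mathcal C}.$$

The rule is therefore tuned to the design. For independent SNPs, the result of Zhao and Zou (2019) reads $R_{\rm GWAS}=a$.

### 3.1. GWAS-PRS and clumping.

**THEOREM 1.** *Under model (1) and Condition 1, for every $w\ge1$,*

$$\frac1{w+\gamma}\le W_{\rm GWAS}\le\frac4{w+\gamma},\qquad\quad \min\Big(a,\frac1w\Big)\lesssim W_{\rm CT}\lesssim\min\Big\{a,\frac{\log(2w)}w\Big\}.$$

All proofs are in Appendix A.

**REMARK 1.** The first statement follows quickly from the moment formula of Zhao and Zhu (2019). The second needs one design that defeats all pairs $(r,c)$. In our design, most SNPs lie in well-conditioned blocks, and a few lie in positively correlated blocks of many different strengths. Strict clumping removes most of the useful SNPs. Lenient clumping leaves some correlated blocks intact, and these dominate the variance of the score.

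### 3.2. Pruning.

**THEOREM 2.** *Under model (1) and Condition 1, for every $w\ge1$,*

$$\tfrac12\min(a,w^{-1/2})\le W_{\rm Prune}\le4\min(a,w^{-1/2}).$$

*The lower bound is achieved by keeping each SNP $i$ independently with probability $1/\ell_i$.*

**REMARK 2.** Down-weighting SNPs in high LD is familiar from heritability estimation (Speed et al., 2012; Bulik-Sullivan et al., 2015). Theorems 1 and 2 show that, in large samples, this idea has a better guarantee than optimally tuned clumping by a factor of nearly $\sqrt w$.

### 3.3. Optimal selection.

The following is our main result.

**THEOREM 3.** *Under model (1) and Condition 1, for every $w\ge1$,*

$$W_{\rm Select}\asymp W_{\rm Sign}\asymp\min\big\{a,\ (a/w)^{1/4}\big\}.$$

*The upper bound also holds when the effects are i.i.d. from $(1-\omega)\delta_0+\omega N(0,1/\omega)$ for a fixed $\omega\in(0,1]$, even if the causal set is revealed. Its constant then depends on $\omega$.*

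The exponent can be seen informally in the block

$$\mathcal E(w,\rho)=(1-\rho)I_w+\rho\mathbf 1\mathbf 1^T.$$

Each marginal estimate has an individual part of size $a^{-1/2}$ and a genetic shift of size $\rho\sqrt w$ that is shared by the block. A large shift forces all weights in the block to have the same sign. The score then predicts little beyond the shared component, which carries a fraction $\rho$ of the genetic variance. The individual parts are usable only in blocks where the shift happens to be small, and this has probability of order $1/(\rho\sqrt{aw})$. The two contributions add up to $\rho+\sqrt{a/w}/\rho$, whose minimum is of order $(a/w)^{1/4}$.

To show that no LD matrix is substantially worse, we use two rules. If most LD scores are large, pruning suffices. Otherwise we use *balanced screening*. Let $\Pi$ project on the eigenvectors of $\Sigma_t$ with eigenvalues in a suitable band $[\lambda,2\lambda)$. Split the block's estimates as $s=u+v$ with $u=\Pi s$, and let $\sigma_i^2=\operatorname{Var}(u_i)$ under (2). Each SNP in a suitable candidate set is kept, independently, with probability

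$$\min\{1,\exp(-2s_iv_i/\sigma_i^2)\}. \tag{3}$$

This is the acceptance probability of Metropolis et al. (1953) for the move $s_i\mapsto-s_i$. It makes the retained weight symmetric about zero given $v$, so that shared shifts do not accumulate in the score.

The same arguments give a sharp result in terms of LD scores alone.

**COROLLARY 1.** *Assume model (1) and Condition 1, and let $L\ge2$. Over all designs with every $\ell_i\le L$, of any width, the infima of $R_{\rm GWAS}$, $R_{\rm CT}$ and $R_{\rm Prune}$ are zero. The infima of $R_{\rm Select}$ and $R_{\rm Sign}$ are of order $\min\{a,\sqrt{a/L}\}$.*

**REMARK 3.** These losses disappear when signs may change. The weights $(\Sigma+\gamma I)^{-1}\hat\beta$ of Vilhjálmsson et al. (2015) give $A_P^2/h^2$ a limit equal to the average of $\lambda^2/(\lambda+\gamma)$ over the eigenvalues of $\Sigma$. By Jensen's inequality, this is at least $a$ for every design.

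### 3.4. Illustration.

Suppose that every block is $\mathcal E(400,0.05)$. All LD scores are below 2, and all squared correlations within a block equal $0.0025$. None of the clumping parameters used by Zhao and Zou (2019) removes a SNP. Yet Proposition A2 shows that the limit of $A_P^2$ is at most $0.2h^2$ for every pruning rule and threshold, however large $n/p$ is.

More generally, take blocks $\mathcal E(w,w^{-1/2})$. GWAS-PRS, clumping and pruning achieve $O(w^{-1/2})$, while balanced screening achieves a constant multiple of $a$. The advice against screening omnigenic traits therefore does not extend to LD.

These matrices can arise from Hardy–Weinberg genotypes. On each haplotype, let all alleles in a block be identical with probability $\rho$ and independent otherwise, with a common allele frequency.

## 4. Discussion.

The results under model (1) and Condition 1 are summarized below, up to constants.

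| Class | Worst-case $A_P^2/h^2$ | Order $a$ is guaranteed for |
|---|---|---|
| GWAS-PRS | $\min(a,w^{-1})$ | $a\lesssim w^{-1}$ |
| Clumping and thresholding | as above, within $\log(2w)$ | as above, within $\log(2w)$ |
| Best pruning | $\min(a,w^{-1/2})$ | $a\lesssim w^{-1/2}$ |
| Best selection or sign-preserving weights | $\min\{a,(a/w)^{1/4}\}$ | $a\lesssim w^{-1/3}$ |
| LD-adjusted weights | $a$ | all $a$ |

At small $n/p$, the independent-SNP formula is a valid guarantee up to a constant. Agreement with it in that range does not imply agreement in larger studies. In the worst case, continued growth at the independent-SNP rate requires reversing the signs of some marginal estimates.

These are worst-case statements, and we do not claim that human LD is close to the extremal designs. The attaining rules use the population LD matrix. Two questions remain open: the logarithmic gap for clumping, and matching guarantees for sparse traits with an unknown causal set.

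## APPENDIX A: PROOFS

Write $\|d\|_\Sigma^2=d^T\Sigma d$. Call a rule *local* if on each block $b$ of type $t$ it has the form $d_b=g_t(\hat\beta_b,U_b)$, where the $U_b$ are i.i.d. randomizers. We require that $\|g_t(s,U)\|\le\text{const}\cdot\|s\|$, and that $g_t$ is continuous at almost every $(s,U)$ under (2). With $d=g_t(s,U)$, put

$$N_t=\frac{E(d^T\theta)}{k_t},\qquad D_t=\frac{E(d^T\Sigma_td)}{k_t},\qquad N=\sum_t\pi_tN_t,\qquad D=\sum_t\pi_tD_t.$$

Let $\langle\cdot\rangle$ denote the average over SNPs that gives weight $\pi_t/k_t$ to each SNP of type $t$. Inside one block we drop the subscript $t$.

**PROPOSITION A1.** *For every rule,*

$$A_P=h\,\frac{d^T\Sigma\beta}{\sqrt p\,\|d\|_\Sigma}+o_p(1). \tag{4}$$

*For a local rule with $D>0$, $A_P^2\to h^2N^2/D$ in probability and in mean.*

*Proof.* A genotype row $z$ satisfies $E(z^Tx)^4\le K\|x\|_\Sigma^4$ for all $x$, where $K$ depends only on the design. On one block this follows from equivalence of norms on the range of $\Sigma_t$, and it extends to sums of independent blocks. Conditional Chebyshev bounds for the three sample moments in $A_P$ then give

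$$A_P=\frac{d^T\Sigma\beta}{\|d\|_\Sigma(\|\beta\|_\Sigma^2+\sigma^2)^{1/2}}+o_p(1).$$

Since $\|\beta\|_\Sigma^2/p\to1$ in probability, (4) follows.

Take two blocks $b,b'$, and let $y'=y-X_b\beta_b-X_{b'}\beta_{b'}$. Then

$$\hat\beta_b=\Sigma_{bb}\beta_b+X_b^Ty'/n+o_p(1),$$

and likewise for $b'$. The fourth moment bound gives $\|y'\|^2/n^2\to\gamma$ and $\max_k|y'_k|/n\to0$ in probability. The vector $y'$ is independent of the genotypes and effects of both blocks. By the Lindeberg theorem conditional on $y'$, the pairs $(\beta_b,\hat\beta_b)$ and $(\beta_{b'},\hat\beta_{b'})$ converge jointly to independent pairs distributed as in (2).

Moreover, $E\|\hat\beta_b\|^4$ is bounded. For the term $X_b^TX_b\beta_b/n$, use the eighth moments. The remaining term has fourth moment at most a constant times $E\|y-X_b\beta_b\|^4/n^4=O(1)$.

Hence $d_b^T\Sigma_{bb}\beta_b$ and $d_b^T\Sigma_{bb}d_b$ have bounded second moments. After truncation, their means converge and their covariances across blocks tend to zero. Blocks of one type are exchangeable, so $d^T\Sigma\beta/p\to N$ and $\|d\|_\Sigma^2/p\to D$ in probability. Now use (4) and $|A_P|\le1$. ∎

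The proofs of (4) and of the bound on $E\|\hat\beta_b\|^4$ apply unchanged to the sparse effects of Theorem 3.

**PROPOSITION A2.** *Let block type $t$ have covariance $\mathcal E(w,\rho)$ with $w^{-1/2}\le\rho\le1$, so that its LD score satisfies $\rho^2w\le\ell\le2\rho^2w$.*

*(i) Consider a pruning rule that keeps an expected fraction $q>0$ of the block and then applies a threshold $c$. Put $z=c/\sqrt{\ell+\gamma}$. Then*

$$N_t^2/D_t\le\min(4\rho,\ \ell^2a),\qquad D_t\gtrsim e^{-z^2}q^2\rho^3w^2.$$

*(ii) If a rule keeps at most one SNP in the block, then $N_t^2/D_t\lesssim\rho^2\log(2w)$.*

*Proof.* Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The regression coefficient of $s_i\mathbf 1(|s_i|>c)$ on $s_i$ is

$$\eta=2z\varphi(z)+2\{1-\Phi(z)\}\gtrsim e^{-z^2/2}.$$

Every linear function of $(\beta,\xi)$ is a multiple of $s_i$ plus an independent centered variable. The regression residual is therefore orthogonal to all such functions. If $\mathcal B$ is the pruned set, it follows that

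$$N_t=\eta q\ell,\qquad D_t\ge\frac{\eta^2}{w}\,E\sum_{i,j\in\mathcal B}\Sigma_{ij}(\Sigma^2+\gamma\Sigma)_{ij}.$$

Every summand is at least $\rho^3w$, and the diagonal ones equal $\ell+\gamma\ge1/a$. Thus $D_t\ge\eta^2\max(q^2\rho^3w^2,\ q/a)$, which proves (i).

In (ii), $D_t=E\|d\|^2/w$. The Cauchy–Schwarz inequality gives $N_t^2/D_t\le E(\max_i\theta_i^2)/w\lesssim\ell\log(2w)/w$. ∎

**Proof of Theorem 1.** Put $b_j=\langle(\Sigma^j)_{ii}\rangle$. For GWAS-PRS, $N=b_2$ and $D=b_3+\gamma b_2$. The width bounds all eigenvalues by $w$, so $b_3\le wb_2$. Since $b_2\ge1$, we obtain $R_{\rm GWAS}\ge1/(w+\gamma)$.

Conversely, put a fraction $1/w$ of the SNPs in blocks $\mathcal E(w,1)$ and leave the others independent. Then $1\le b_2\le2$ and $b_3\ge w$, so $R_{\rm GWAS}\le4/(w+\gamma)$.

The choice $r=1$, $c=0$ gives the lower bound for CT. For independent SNPs, Proposition A2(i) with $w=1$ gives $R_{\rm CT}\le a$. It remains to construct a design with $R_{\rm CT}\lesssim(\log w)/w$, and we may assume that $aw\ge2\cdot10^5$.

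*The design.* Let $G=2^J$ be the largest power of two not exceeding $10^{-5}aw$. Let $H_j$ be an orthogonal $2^j\times2^j$ matrix with entries $\pm2^{-j/2}$, namely a normalized Hadamard matrix. Starting from $B_0=(0)$, define for $0\le j<J$

$$B_{j+1}=\begin{pmatrix}B_j&t_jH_j\\ t_jH_j^T&B_j\end{pmatrix},\qquad t_j=\frac1{24}\max\{2^{-j/6},\,2^{(j-J)/2}\}.$$

Since $\|B_J\|\le\sum_jt_j<1/2$, the matrix $\Sigma_0=I+B_J$ is a correlation matrix with spectrum in $[1/2,3/2]$. The entries introduced at step $j$ have absolute value $\max(2^{-2j/3},G^{-1/2})/24$. All of them are at least $r_0=G^{-1/2}/24$ in absolute value.

For each $k\ge1$ with $\rho_k=2^{-k}\ge r_0/2$, add a type $\mathcal E(w,\rho_k)$ with fraction $\pi_k=1/(4\rho_kw)$. We have $\rho_k^2w\ge w/(2304G)>1$. Hence there are $O(\log w)$ such types, and their fractions sum to at most $1/2$. The remaining SNPs lie in blocks $\Sigma_0$. All the matrices are nonsingular, so ties have probability zero and every CT rule is local.

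*The added types.* Fix $(r,c)$. If $\rho_k\le r$, clumping removes nothing from type $k$. Otherwise it keeps at most one SNP per block. By Cauchy–Schwarz and Proposition A2,

$$\frac{(\sum_{k\ge1}\pi_kN_k)^2}{D}\le\sum_{k\ge1}\pi_k\frac{N_k^2}{D_k}\lesssim\sum_{k\ge1}\frac{1+\rho_k\log w}{w}\lesssim\frac{\log w}{w}.$$

It now suffices to prove the same bound for $(\pi_0N_0)^2/D$.

*Type 0.* Put $\nu=E(\theta\mid s)$, which has covariance $\Sigma_0^3(\Sigma_0+\gamma I)^{-1}$. Then $\operatorname{Var}(\nu_i)\lesssim a$ and $\operatorname{Var}(s_i)\le9/(4a)$. Also $N_0=E(d^T\nu)/G$ and $D_0\ge E\|d\|^2/(2G)$, so

$$\frac{(\pi_0N_0)^2}{D}\le\frac{N_0^2}{D_0}\le\frac2G\,E\sum_{i\in\mathcal A}\nu_i^2. \tag{5}$$

If $r<r_0$, at most one SNP is kept. The right side of (5) is then $\lesssim a(\log G)/G\lesssim(\log w)/w$.

If $c^2\ge9(\log G)/a$, then $P(|s_i|>c)\le G^{-2}$. By Cauchy–Schwarz, the right side of (5) is $\lesssim a/G\lesssim1/w$.

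Finally, suppose that $r\ge r_0$ and $c^2<9(\log G)/a$. Clumping keeps at most one SNP from each dyadic group of size $2^j\le(24r)^{-3/2}$, and $(24r)^{-3/2}<G$. So the fraction of SNPs kept is at most $2(24r)^{3/2}$. Since $E|s_i\nu_i|^6\lesssim1$, Hölder's inequality gives

$$|N_0|\lesssim(r^{3/2})^{5/6}=r^{5/4}.$$

Choose $k$ with $r/2\le\rho_k\le r$. Type $k$ is not clumped, and its standardized threshold $z$ satisfies

$$z^2\le\frac{4c^2}{r^2w}\le\frac{36}{10^5}\cdot\frac{\log G}{r^2G}\le\frac{36}{10^5}\Big(1+1152\log\frac1r\Big)\le1+\frac12\log\frac1r.$$

Here we used $\log G=\log(r^2G)+2\log(1/r)$ and $r^2G\ge1/576$. Proposition A2(i) with $q=1$ yields

$$D\ge\pi_kD_k\gtrsim e^{-z^2}\rho_k^2w\gtrsim r^{5/2}w.$$

Thus $N_0^2/D\lesssim1/w$, which completes the proof. ∎

**PROPOSITION A3.** *Let the width be at most $w$, let $L\ge1$, and suppose that $f=\langle\mathbf 1(\ell_i\ge L)\rangle>0$. Keep each SNP independently with probability $q_i=(L/\ell_i)\mathbf 1(\ell_i\ge L)$. Then*

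$$\frac{N^2}{D}\ge\frac{fL}{\sqrt{wL}+1+\gamma}.$$

*Proof.* We have $N=\langle q_i\ell_i\rangle=fL$. On one block, with $Q=\operatorname{diag}(q_i)$,

$$E(d^T\Sigma d)=\operatorname{tr}(Q\Sigma Q\Sigma^2)+\sum_iq_i(1-q_i)\ell_i+\gamma\Big(\sum_iq_i+\sum_{i\ne j}q_iq_j\Sigma_{ij}^2\Big).$$

The last two terms total at most $(1+\gamma)\sum_iq_i\ell_i$. The first is at most $\|Q^{1/2}\Sigma Q^{1/2}\|\sum_iq_i\ell_i$. This norm is the spectral radius of $Q\Sigma$, so it is at most

$$\max_i\ q_i\sum_j|\Sigma_{ij}|\le\max_i\ q_i\sqrt{w\ell_i}\le\sqrt{wL}.$$

Averaging over types gives $D\le(\sqrt{wL}+1+\gamma)N$. ∎

**Proof of Theorem 2.** Proposition A3 with $L=1$ gives the lower bound. For the upper bound, apply Proposition A2(i) to the single type $\mathcal E(w,w^{-1/2})$, for which $\ell\le2$. ∎

**PROPOSITION A4.** *Suppose that $L\ge1$ and $\langle\mathbf 1(\ell_i\le L)\rangle\ge1/2$. For any width, there is a balanced screening rule with*

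$$\frac{N^2}{D}\gtrsim\sqrt{\frac a{L+\gamma}}\asymp\min\{a,\sqrt{a/L}\}.$$

*Proof. Choice of the band.* For $j\ge0$, let $\Pi_j$ be the spectral projector of a block's LD matrix on $[2^{j-2},2^{j-1})$. Eigenvalues below $1/4$ contribute at most $1/4$ to $\Sigma_{ii}=1$. Hence $\sum_j(\Sigma\Pi_j)_{ii}\ge3/4$ for every $i$.

Let $\varepsilon_j=\frac12(1-2^{-1/7})2^{-j/7}$, so that $\sum_j\varepsilon_j=1/2$. The sets

$$I_j=\{i:\ \ell_i\le L,\ (\Sigma\Pi_j)_{ii}\ge\varepsilon_j\}$$

cover $\{i:\ell_i\le L\}$. Some $j$ therefore has $\langle\mathbf 1(i\in I_j)\rangle\ge\varepsilon_j$. Use this $j$ in all blocks, and write $\Pi,I,\varepsilon$ for $\Pi_j,I_j,\varepsilon_j$. With $\lambda=2^{j-2}\ge1/4$, we have $\varepsilon\asymp\lambda^{-1/7}$. Apply (3) to the SNPs in $I$ and discard the others. For $i\in I$,

$$\sigma_i^2=\{(\Sigma^2+\gamma\Sigma)\Pi\}_{ii}\ge(\lambda+\gamma)\varepsilon. \tag{6}$$

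*Symmetry of the weights.* Let $\mathcal F$ be generated by $(I-\Pi)\beta$ and $(I-\Pi)\xi$, where $I$ in $I-\Pi$ is the identity matrix. Because $\Pi$ commutes with $\Sigma$, the vectors $v$ and $(I-\Pi)\theta$ are $\mathcal F$-measurable, while $(u,\Pi\theta)$ is independent of $\mathcal F$.

Given $\mathcal F$, we have $s_i\sim N(v_i,\sigma_i^2)$. Multiplying this density by (3) gives the symmetric subdensity

$$x\mapsto\frac1{\sigma_i}\,\varphi\Big(\frac{|x|+|v_i|}{\sigma_i}\Big).$$

Thus $E(d_i\mid\mathcal F)=0$, and $E(d_i^2\mid\mathcal F)\gtrsim\sigma_i^2$ whenever $|v_i|\le\sigma_i$. Since $\sigma_i^2+\operatorname{Var}(v_i)=\ell_i+\gamma\le L+\gamma$, this event has probability $\gtrsim\sigma_i/\sqrt{L+\gamma}$. By (6),

$$T:=\langle Ed_i^2\rangle\gtrsim\frac{\varepsilon^{5/2}(\lambda+\gamma)^{3/2}}{\sqrt{L+\gamma}}. \tag{7}$$

*The numerator.* Write $(\Pi\theta)_i=\kappa_iu_i+\zeta_i$, where $\zeta_i$ is centered and independent of $(u_i,\mathcal F)$, and

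$$\kappa_i=\frac{(\Sigma^2\Pi)_{ii}}{\sigma_i^2}\ge\frac\lambda{\lambda+\gamma}.$$

The weight $d_i$ depends only on $u_i$, $v_i$ and its own coin. Using $E(d_i\mid\mathcal F)=0$ and $d_is_i=d_i^2$, we obtain

$$E(d_i\theta_i)=\kappa_iE(d_iu_i)=\kappa_iE\{d_i(s_i-v_i)\}=\kappa_iEd_i^2.$$

Hence $N\ge\lambda T/(\lambda+\gamma)$.

*The denominator.* Restrict all matrices to the SNPs of one block that lie in $I$. Let $K$ be the correlation matrix of the $u_i$. By (6),

$$\|K\|\le\frac{2\lambda(2\lambda+\gamma)}{(\lambda+\gamma)\varepsilon}\le\frac{4\lambda}\varepsilon.$$

Given $\mathcal F$, the variable $f_i=E(d_i\mid u,\mathcal F)$ is a centered function of $u_i/\sigma_i$. Expand it in orthonormal Hermite polynomials, and let $\alpha_k$ be the vector of coefficients of degree $k$. Writing $\circ$ for the entrywise product,

$$E(f^T\Sigma f\mid\mathcal F)=\sum_{k\ge1}\alpha_k^T(\Sigma\circ K^{\circ k})\alpha_k.$$

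By the Schur product theorem, $B=\Sigma\circ K^{\circ(k-1)}$ is a correlation matrix, and its entrywise product with any positive semidefinite matrix is positive semidefinite. Applying this to $\|K\|$ times the identity minus $K$ gives $\|K\circ B\|\le\|K\|$. Therefore $E(f^T\Sigma f)\le\|K\|\sum_iEf_i^2$.

The independent coins add $\sum_i(Ed_i^2-Ef_i^2)$ to $E(d^T\Sigma d)$. As $4\lambda/\varepsilon\ge1$, it follows that $D\le4\lambda T/\varepsilon$.

Combining these bounds with (7),

$$\frac{N^2}D\gtrsim\frac{\varepsilon^{7/2}\lambda}{\sqrt{(\lambda+\gamma)(L+\gamma)}}\asymp\sqrt{\frac{\lambda}{(\lambda+\gamma)(L+\gamma)}}\gtrsim\sqrt{\frac a{L+\gamma}}.\qquad∎$$

**PROPOSITION A5.** *Let the genotypes be Gaussian, with the single block type $\mathcal E(w,\rho)$. Let the effects follow the sparse model of Theorem 3, which includes $\omega=1$, and let the causal set $S$ be revealed. With constants depending only on $\omega$,*

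$$R_{\rm Sign}\lesssim a\quad\text{if }\rho=0,\qquad\quad R_{\rm Sign}\lesssim\rho+\frac{\sqrt{a/w}}\rho\quad\text{if }\frac1{2w}\le\rho\le\frac12.$$

*Proof. Reduction to the posterior mean.* Given $(X,y,S)$, the vector $\beta$ is normal with some mean $\mu$ and covariance at most $I/\omega$. Hence $d^T\Sigma(\beta-\mu)$ has conditional mean zero and variance at most $w\|d\|_\Sigma^2/\omega$. By (4),

$$|A_P|\le hY+o_p(1),\qquad Y=\frac{|d^T\Sigma\mu|}{\sqrt p\,\|d\|_\Sigma}.$$

Since $|A_P|\le1$, it suffices to bound $\limsup EY^2$.

*Conditional variances.* Given $(X,S)$, the pair $(\mu,\hat\beta)$ is centered Gaussian. Put $V=\operatorname{diag}\{\mathbf 1(i\in S)\}/\omega$ and $\Gamma=XVX^T+\sigma^2I$. If $x_i$ is column $i$ of $X$, then

$$\operatorname{Var}(\mu_i\mid X,S)\le\min\Big\{\frac1\omega,\ \frac{\|x_i\|^2}{\omega^2\lambda_{\min}(\Gamma)}\Big\}.$$

For $M\ge n$, an $n\times M$ standard Gaussian matrix has smallest singular value at least $\sqrt M-\sqrt n-x$ with probability at least $1-e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Since $\Sigma\succeq I/2$, this shows that $\lambda_{\min}(\Gamma)\gtrsim p+\sigma^2=p/h^2$ with probability tending to one when $\omega\gamma_0\ge4$. When $h^2\le1/2$, the term $\sigma^2I$ alone gives the same bound. In the remaining case $\gamma<8/\omega$, so $a\gtrsim1$. In every case, with probability tending to one,

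$$\operatorname{Var}(\mu_i\mid X,S)\lesssim a. \tag{8}$$

The coordinates of $\mu$ and $\hat\beta$ have bounded fourth moments. Events of vanishing probability therefore do not affect the second moments below. If $\rho=0$, then $Y^2\le\|\mu\|^2/p$, and (8) and exchangeability prove the first claim.

Now let $\rho\ge1/(2w)$. Write $\mathcal E=\mathcal E(w,\rho)$ and $\hat\Sigma_b=X_b^TX_b/n$. Then

$$\operatorname{Cov}(\hat\beta_b\mid X,S)=\hat\Sigma_bV_b\hat\Sigma_b+\sum_{b'\ne b}\frac{X_b^TX_{b'}V_{b'}X_{b'}^TX_b}{n^2}+\frac{\sigma^2}n\hat\Sigma_b=\mathcal EV_b\mathcal E+\gamma\mathcal E+o_p(1).$$

Indeed, given $X_b$, the $p/w-1$ summands are i.i.d. with mean $(w/n)\hat\Sigma_b$ and entrywise variance $O_p(n^{-2})$.

Let $\bar s_b$ be the average of the entries of $\hat\beta_b$, and let $m_b$ be the number of causal SNPs in the block. The top eigenvalue of $\mathcal E$ is $\lambda=1+(w-1)\rho\in[\rho w,3\rho w]$. For $i$ in block $b$, the covariance formula gives

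$$\operatorname{Var}(\hat\beta_i-\bar s_b\mid X,S)\le\frac1\omega+\gamma+o_p(1),\qquad \operatorname{Var}(\bar s_b\mid X,S)=\frac{\lambda^2m_b}{\omega w^2}+\frac{\gamma\lambda}w+o_p(1). \tag{9}$$

*A bound for all sign-preserving weights.* For $i$ in block $b$, put

$$M_i=\max\{|\mu_i|,\ a|\hat\beta_i-\bar s_b|\},\qquad e_i=2M_i\,\mathbf 1(a|\bar s_b|\le M_i).$$

If $d_i\hat\beta_i\ge0$, then

$$|d_i\mu_i|\le a\,d_i\bar s_b+|d_i|e_i. \tag{10}$$

To see this, suppose first that $a|\bar s_b|>M_i$. Then $\hat\beta_i$ is nonzero and has the sign of $\bar s_b$, so $a\,d_i\bar s_b=a|d_i||\bar s_b|\ge|d_i\mu_i|$. Otherwise, the right side of (10) is at least $|d_i|M_i$.

For this design,

$$d^T\Sigma\mu=(1-\rho)d^T\mu+\rho\sum_b(\mathbf 1^Td_b)(\mathbf 1^T\mu_b),\qquad \|d\|_\Sigma^2=(1-\rho)\|d\|^2+\rho\sum_b(\mathbf 1^Td_b)^2.$$

Summing (10) and applying Cauchy–Schwarz to each of the three resulting terms gives

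$$pY^2\le3\Big\{\rho\sum_b(\mathbf 1^T\mu_b)^2+\frac{a^2}\rho\sum_b\bar s_b^2+\|e\|^2\Big\}. \tag{11}$$

The right side does not involve $d$. Its first term in braces has mean at most $\rho p$, because $E(\mathbf 1^T\mu_b)^2\le E(\mathbf 1^T\beta_b)^2=w$. By (9), the mean of the second term divided by $p$ tends to

$$\frac{a^2(\lambda^2+\gamma\lambda)}{\rho w^2}\le9\rho+\frac3w\le15\rho.$$

*The last term.* For a centered Gaussian pair $(F,H)$ with standard deviations $\sigma_F$ and $\sigma_H>0$,

$$E\{F^2\mathbf 1(|H|\le|F|)\}\lesssim\sigma_F^3/\sigma_H. \tag{12}$$

This is immediate if $\sigma_H\le2\sigma_F$. Otherwise write $F=\alpha H+F'$, with $F'$ independent of $H$ and $|\alpha|\le1/2$. On the event in (12), both $|F|$ and $|H|$ are at most $2|F'|$. Bounding the density of $H$ by $1/\sigma_H$ proves (12).

Apply (12) conditionally on $(X,S)$, with $H=a\bar s_b$ and with $F$ equal to $\mu_i$ or $a(\hat\beta_i-\bar s_b)$. By (8) and (9), outside an event of vanishing probability, both choices have $\sigma_F^2\lesssim a$, and $\sigma_H\gtrsim a\rho\sqrt w$ whenever $m_b\ge\omega w/2$. By Chebyshev's inequality, $P(m_b<\omega w/2)\le4/(\omega w)$. On that event we use only $E(e_i^2\mid X,S)\lesssim a$. Thus

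$$\limsup Ee_i^2\lesssim\frac{a^{3/2}}{a\rho\sqrt w}+\frac aw\lesssim\frac{\sqrt{a/w}}\rho+\rho.$$

All the $e_i$ have the same distribution, so (11) proves the second claim. ∎

**Proof of Theorem 3.** Since $W_{\rm Select}\le W_{\rm Sign}$, it suffices to bound the first from below and the second from above.

For the lower bound, put $L=\max(1,\sqrt{aw})$. If $\langle\mathbf 1(\ell_i\ge L)\rangle\ge1/2$, Proposition A3 gives

$$R_{\rm Select}\ge\tfrac14\min\{a,\sqrt{L/w}\}\ge\tfrac14\min\{a,(a/w)^{1/4}\}.$$

Otherwise $L=\sqrt{aw}>1$, and Proposition A4 gives the same order because $\sqrt{a/L}=(a/w)^{1/4}$.

For the upper bound, use Proposition A5. If $a\le w^{-1/3}$, the minimum in the theorem is $a$, and we take $\rho=0$. Otherwise take $\rho=\frac12(a/w)^{1/4}$, which lies in $[1/(2w),1/2]$. ∎

**Proof of Corollary 1.** The type $\mathcal E(w,w^{-1/2})$ has LD score at most 2. On it, clumping either removes nothing or keeps at most one SNP per block. Proposition A2 shows that $R_{\rm GWAS}$, $R_{\rm CT}$ and $R_{\rm Prune}$ tend to zero as $w\to\infty$.

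Proposition A4 gives the lower bound for Select. For the upper bound for Sign, apply Proposition A5 once with $\rho=0$, and once with $\rho=\sqrt{(L-1)/w}$ and $w\to\infty$. ∎
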